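\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[algoruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbb{I}}
\newcommand{\dR}{\mathsf{R}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\Ent}{\mathsf{Ent}}
\newcommand{\Sen}{\mathsf{S}}
\newcommand{\As}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\clip}{\mathrm{clip}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Privacy Amplification Without Mixing or Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

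\begin{document}
\maketitle

\begin{abstract}
Running a Markov process on the output of a private computation is known to improve privacy when the process mixes quickly or contracts distances. Non-convex learning offers neither property. In this paper we show that neither is needed, provided the same process also runs before the private computation. If an $\eps$-private step of unit duration is preceded and followed by $t$ units of a Markov semigroup, then the final state is $(\eps',\delta)$-differentially private with
\[
\eps'=O\Big(\eps\sqrt{\log(1/\delta)/t}\;\big(F+\kappa t+\log(1/\delta)\big)^{1/4}\Big).
\]
Here $\kappa$ measures how far the semigroup is from a reversible one, and $F$ how far the initialization is from the equilibrium of the latter. The bound involves no dimension, curvature or spectral gap, and it is optimal in all of its parameters. A version for a fixed number of discrete steps loses only the fourth root of a logarithm. As applications, non-convex Langevin diffusions forget a small update at the convex rate $t^{-1/2}$. Clipped noisy SGD with weight decay, whose noise dominates a single update, forgets a record at rate $t^{-1/4}$ for \emph{every} loss function, and this exponent cannot be improved.
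\end{abstract}

\section{Introduction}

Differential privacy (DP) \cite{dmns} is usually proved by adding noise at each access to the data and composing the resulting guarantees. Amplification theorems improve this accounting by giving credit to randomness that the adversary does not see, such as a secret order of the records \cite{shuffle,checkin} or the noise added by later iterations \cite{fmtt}. Balle, Barthe, Gaboardi and Geumlek \cite{bbgg} posed the general form of the last question: when does a Markov operator make the mechanism before it more private? They answered it with three tools from the convergence theory of Markov processes, namely uniform mixing, couplings and heat flows.

This approach has led to sharp results for convex optimization \cite{at,cys}. Bounds without convexity also exist \cite{adc,ad,cl,unlearn}. As far as we know, those that tend to zero with the number of steps do so at a mixing rate, which can be exponentially small in the diameter of the domain or the depth of the loss landscape. There are also negative results. Some non-convex losses make the last iterate of noisy SGD as revealing as its whole trajectory \cite{annamalai}. The audits in \cite{cbp} find no amplification when updates are large compared to the noise, and signs of a weaker-than-convex amplification when they are small. In experiments, nevertheless, non-convex models do forget examples that they stop seeing \cite{jagielski}.

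In this paper we prove amplification at a polynomial rate for processes that may take arbitrarily long to mix. We consider a time-homogeneous process that runs for a while, takes one private step involving a record, and then continues. The adversary knows the process and the time of the private step, and sees the final state.

Our main insight is that, in order to remember one particular step, the process must know when that step occurs. Conditioning on a final event of probability $p$ tilts the steps by a total relative entropy of at most $\log(1/p)$. To concentrate this budget near a prescribed time, a time-homogeneous process needs a clock, and a clock with relative accuracy $N^{-1/2}$ must dissipate about $N$ units of entropy. The budget is therefore spread over about $t/\sqrt N$ steps, and the privacy loss of each is multiplied by $N^{1/4}/\sqrt t$.

Section~\ref{sec:op} proves this for Markov operators and applies it to noisy SGD with arbitrary losses, where we find the worst-case rate up to logarithms. Section~\ref{sec:sg} treats Markov semigroups by a heat flow argument, obtains upper and lower bounds that match up to a universal constant, and applies them to Langevin diffusions.

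The cost of a clock is known in physics as the thermodynamic uncertainty relation \cite{bs,ghpe}, and related inequalities bound the response of currents to perturbations \cite{ds,pae}. We need a multiplicative bound on the response of every final event to a perturbation at one prescribed time. Our proofs also borrow ideas from the $L^p$ analyticity of symmetric semigroups \cite{stein,lp}, from the differential inequalities of Li and Yau \cite{ly}, and from Sa\u{g}lam's study of near log-convexity in time through conditioned chains \cite{saglam}. We prove the versions we use.

\section{Background}

We write $a\wedge b=\min\{a,b\}$. The letters $c,C$ denote positive universal constants that may change between occurrences. Throughout, $0<\delta\le 1/3$.

\paragraph{Markov Operators.}
The state space $\X$ is standard Borel. A Markov operator $K$ sends $x$ to a distribution $K(x)$. It acts on distributions as $\nu K$ and on functions as $Kf$, and $\nu(f)$ denotes an integral. It is \emph{reversible} for a distribution $\pi$ if $\pi(dx)K(x,dy)$ is symmetric. A Markov semigroup $(P_s)_{s\ge0}$ is reversible for $\pi$ if each $P_s$ is, and the semigroup is strongly continuous on $L^2(\pi)$.

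\paragraph{Divergences.}
We write $\KL$ for relative entropy and $\dR_\alpha(\mu\|\nu)=\frac1{\alpha-1}\log\int(\frac{d\mu}{d\nu})^\alpha d\nu$ for the R\'enyi divergence of order $\alpha>1$. The quantity $e^{(\alpha-1)\dR_\alpha}$ is jointly convex and satisfies data processing. We use the composition rule $\dR_\alpha(\mu K\|\nu K')\le\dR_\alpha(\mu\|\nu)+\sup_x\dR_\alpha(K(x)\|K'(x))$ and the entropy inequality $\mu(f)\le\KL(\mu\|\nu)+\log\nu(e^f)$.

\paragraph{Differential Privacy.}
As in the per-index guarantees of \cite{fmtt,bbgg}, we protect one record $z$ and fix the others. A mechanism $z\mapsto\mu_z$ is $(\eps',\delta)$-DP if $\mu_z(E)\le e^{\eps'}\mu_{z'}(E)+\delta$ for all $z,z'$ and all events $E$. Every operator and initial distribution below may depend arbitrarily on the other records. Our upper bounds are asserted whenever the resulting $\eps'$ is at most $1$.

\section{Amplification From Approximate Reversibility}\label{sec:op}

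We begin with the condition that replaces mixing, and with the privacy requirement on the step that touches the record.

\begin{definition}
A Markov operator $K$ is \emph{$\kappa$-reversible} for $\pi$ if some operator $K^0$, reversible for $\pi$, satisfies $\dR_2(K(x)\|K^0(x))\le\kappa$ for all $x$.
\end{definition}

Mixing and contraction conditions compare transitions from two different states. This one compares two transitions from the same state. It allows $K$ to be reducible, and $\pi$ need not be invariant for $K$.

\begin{definition}\label{def:step}
A family of Markov operators $(M_z)$ is an \emph{$\eps$-private step relative to} an operator $Q$ if one of the following holds for all $z$ and $x$:
\begin{enumerate}
\item[(1)] $e^{-\eps}Q(x)\le M_z(x)\le e^{\eps}Q(x)$, where $\eps\le1$;
\item[(2)] $\dR_\alpha(M_z(x)\|Q(x))$ and $\dR_\alpha(Q(x)\|M_z(x))$ are at most $\alpha\eps^2/2$ for all $\alpha>1$, where $4\eps^2\log(6/\delta)\le1$.
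\end{enumerate}
\end{definition}

Here $Q$ is the step taken when the record is absent. It can be included in the family, so our results also hide whether the record was used at all.

\begin{theorem}\label{thm:op}
Let $K$ be $\kappa$-reversible for $\pi$, let $\dR_2(\nu\|\pi)\le F$, and let $(M_z)$ be an $\eps$-private step relative to $K$. For positive integers $a,b$ put
\[
t=a\wedge b,\qquad \Lambda=\log(t/\delta),\qquad N=F+\kappa a+\Lambda .
\]
If $t\ge CN$, then $z\mapsto\nu K^aM_zK^b$ is $(\eps',\delta)$-DP with $\eps'=C\eps\Lambda^{3/4}N^{1/4}/\sqrt t$.
\end{theorem}

The proof views the effect of the private step as a function of the time at which it is inserted. The entropy budget bounds the $\ell_2$ norm of this function. Approximate reversibility shows that it has almost no high frequencies, so no single value can be large. Theorem~\ref{thm:lower} below shows that, for small $\delta$, the result is optimal up to a factor $\Lambda^{1/4}$.

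\begin{example}[Reversible Samplers]
Metropolis--Hastings chains and random-scan Gibbs samplers have $\kappa=0$. For every target distribution we get $\eps'=\tilde O(\eps(1+F)^{1/4}/\sqrt t)$. This is the dependence on $t$ obtained by hiding a record at a secret position among $t$ \cite{shuffle,checkin}, but here the position is public.
\end{example}

\begin{example}[No Burn-In]
The time $a\wedge b$ cannot be replaced by $b$. Take a chain that starts at $0$, jumps to $\pm1$ with equal probability, and returns to $0$ with probability $e^{-m}$ per step. It is reversible and has $F=m+O(1)$. A private step that biases the first jump is remembered for about $e^m$ steps.
\end{example}

\subsection{Amplification by Iteration in Noisy SGD with Arbitrary Losses}

Algorithm~\ref{alg} is noisy SGD with clipping and weight decay, in which the record $z$ is used once, at a known step. The other minibatches are drawn independently from a fixed distribution and are not released; full batches are allowed. We write $\clip_B$ for projection onto the ball of radius $B$. We only assume that the loss has a gradient almost everywhere.

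\begin{algorithm}[h]\DontPrintSemicolon
\caption{Noisy SGD with clipping and weight decay}\label{alg}
\KwIn{Dataset $D$, record $z$, loss $\ell$, learning rate $\eta$, decay $\gamma\in[0,1)$, clipping norm $B$, noise $\sigma$, lengths $a,b$}
Sample $x_0\sim\cN\big(0,\frac{\eta^2\sigma^2}{1-\gamma^2}I\big)$ in $\R^d$\;
\For{$i=1,\dots,a+1+b$}{
$G\leftarrow$ average of $\clip_B(\nabla\ell(x_{i-1},\cdot))$ over a fresh minibatch of $D$\;
\lIf{$i=a+1$}{$G\leftarrow G+\clip_B(\nabla\ell(x_{i-1},z))$}
$x_i\leftarrow\gamma x_{i-1}-\eta\,(G+\cN(0,\sigma^2I))$\;
}
\KwRet{$x_{a+1+b}$}
\end{algorithm}

With the gradients removed, the algorithm is a stationary discrete Ornstein--Uhlenbeck process, which is reversible. Clipping keeps it close to this process whatever the loss is.

\begin{theorem}\label{thm:sgd}
Let $\eps=B/\sigma$, $t=a\wedge b$ and $\Lambda=\log(t/\delta)$. Suppose $4\eps^2\log(6/\delta)\le1$ and $t\ge C(\eps^2a+\Lambda)$. For every $\ell,D,d,\eta$ and $\gamma$, Algorithm~\ref{alg} is $(\eps',\delta)$-DP in $z$ with
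\[
\eps'=C\eps\Lambda^{3/4}(\eps^2a+\Lambda)^{1/4}/\sqrt t .
\]
In particular, $\eps'=\tilde O(\eps^{3/2}t^{-1/4}+\eps t^{-1/2})$ when $a=b=t$.
\end{theorem}

The second term is the rate for smooth convex losses \cite{fmtt}. The first is the price of arbitrary losses, and the next result shows that it is necessary. Recall that $(\eps',\delta)$-DP with $\eps'\le 1$ bounds total variation by $2\eps'+\delta$.

\begin{theorem}\label{thm:sgdlower}
Let $\eps=B/\sigma\le1$, $a=b=t\ge2$, $\eps^2t\ge C\log t$ and $\gamma=1-1/t$. There are a piecewise smooth loss on $\R^2$, a dataset and two records for which the outputs of Algorithm~\ref{alg} have total variation distance at least $c\,\eps^{3/2}(t\log t)^{-1/4}$.
\end{theorem}

These results concern the small-update regime, where the audits of \cite{cbp} suggested a weak amplification. They do not conflict with \cite{annamalai}, where the record can take part in every step.

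\section{Amplification From Heat Flows}\label{sec:sg}

In continuous time we can remove both the logarithmic loss and the restriction $t\ge CN$.

\begin{definition}
A Markov semigroup $(P_s)$ is \emph{$\kappa$-reversible} for $\pi$ if some semigroup $(P^0_s)$, reversible for $\pi$, satisfies $\dR_2(P_s(x)\|P^0_s(x))\le\kappa s$ for all $s$ and $x$.
\end{definition}

For example, by Girsanov's theorem, adding any drift of norm at most $B$ to a Langevin diffusion with noise $\sqrt2\,dW$ gives $\kappa=B^2/2$.

\begin{theorem}\label{thm:sg}
Let $(P_s)$ be $\kappa$-reversible for $\pi$, let $\dR_2(\nu\|\pi)\le F$, and let $(M_z)$ be an $\eps$-private step relative to $P_h$. Suppose $t=a\wedge b\ge h$ and put $\Lambda=\log(1/\delta)$. Then $z\mapsto\nu P_aM_zP_b$ is $(\eps',\delta)$-DP with
\[
\eps'=C\eps\sqrt{h\Lambda/t}\;(F+\kappa a+\Lambda)^{1/4}.
\]
\end{theorem}

The heat flow argument of \cite{bbgg} bounds the instantaneous loss of information by a supremum over the state space. We instead average it along the process conditioned on the adversary's event, and show that this average changes slowly in time. Each term in the resulting bound is needed.

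\begin{theorem}\label{thm:lower}
Let $F,\kappa\ge0$, $a=b=t\ge h$, $\eps\le1$, $\delta\le c\eps^2h/t$ and $\Lambda=\log(1/\delta)$. There is an instance of Theorem~\ref{thm:sg} on $\R^2$, with a step of type (1), that is not $(\eps',\delta)$-DP for
\[
\eps'=c\,\eps\min\Big\{1,\ \sqrt{h\Lambda/t}\;(F+\kappa t+\Lambda)^{1/4}\Big\}.
\]
\end{theorem}

One coordinate of this instance is a clock that freezes the other soon after the private step. The clock can be powered by the initialization, by an irreversible drift, or by conditioning on a rare event. These three choices give the terms $F$, $\kappa t$ and $\Lambda$. Taking $K=P_1$ gives the same lower bound for operators.

\subsection{Non-Convex Langevin Diffusions}

Consider $dX_s=-\nabla V(X_s)\,ds+\sqrt2\,dW_s$, where $V\in C^2(\R^d)$ satisfies $\nabla^2V\succeq-\beta I$ with $\beta>0$, and $\pi\propto e^{-V}$ is a distribution. Start from $\nu$, run for time $a$, apply $x\mapsto x+v_z(x)$, and run for a further time $b$. The map $v_z$ is arbitrary subject to $\|v_z\|\le\Delta$, and no noise is added to it.

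\begin{corollary}\label{cor}
Let $F=\dR_2(\nu\|\pi)$ and $\Lambda=\log(1/\delta)$. If $5\beta\Delta^2\log(6/\delta)\le1$ and $t=a\wedge b\ge2/\beta$, then the final state is $(\eps',\delta)$-DP with $\eps'=C\Delta\sqrt{\Lambda/t}\,(F+\Lambda)^{1/4}$.
\end{corollary}

The Gaussian mechanism with variance $2t$ gives $\eps'=O(\Delta\sqrt{\Lambda/t})$, so non-convexity costs only the last factor. The shift coupling bound, by comparison, stalls at order $\Delta\sqrt{\beta\Lambda}$. If $V$ is a quadratic regularizer plus a loss with values in $[0,m]$, and $\nu$ is the Gaussian associated with the regularizer, then $F\le m$ in every dimension. The mixing time can then be exponential in $m$, while Corollary~\ref{cor} improves on the coupling bound once $\beta t\ge C\sqrt{m+\Lambda}$.

\section{Conclusion}

We have determined how much a Markov process amplifies the privacy of one of its steps when nothing is known about its convergence. The answer is governed by the entropy the process can dissipate. Our results need time-homogeneity and a burn-in, they cover one use of a record, and for SGD they need noise larger than a single update. It would be interesting to remove the factor $\Lambda^{1/4}$ from Theorem~\ref{thm:op} and to find the optimal guarantee for a record that is used once per epoch.

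\appendix

\section{Common Lemmas}

In Theorems~\ref{thm:op} and~\ref{thm:sg} we may assume $a=b=t$. Indeed, running for longer than $t$ after the step is post-processing. We may also absorb the first $a-t$ units of time into $\nu$. By composition this replaces $F$ with $F+\kappa(a-t)$, which leaves $F+\kappa a$ unchanged.

For a Markov operator $Q$ and $u:\X\to[0,1]$ define
\[
\Ent_Qu=Q(u\log u)-Qu\log Qu,\qquad \Sen_Qu=\sqrt{Qu\cdot\Ent_Qu}.
\]

\begin{lemma}\label{lem:lin}
Let $(M_z)$ be an $\eps$-private step relative to $Q$. There are linear operators $\Xi_z$ with $\Xi_z1=0$ and $|\Xi_zf|\le3Q|f|$ such that every $u:\X\to[0,1]$ satisfies
\[
|M_zu-Qu-\Xi_zu|\le\delta/6,\qquad |\Xi_zu|\le6\eps\,\Sen_Qu .
\]
\end{lemma}
\begin{proof}
Fix $z,x$, let $l=dM_z(x)/dQ(x)$, and take expectations under $Q(x)$. Put $\xi=(l\wedge e)-\Ex[l\wedge e]$ and $\Xi_zf(x)=\Ex[\xi f]$. Then $|\xi|\le3$ and $\Ex\xi=0$. The first quantity to be bounded equals $|\Ex[([l-e]_+-\Ex[l-e]_+)u]|$, which is at most $\Ex[l-e]_+\le M_z(x)\{l>e\}$. In case (1) this is zero. In case (2), Markov's inequality at order $\alpha=\eps^{-2}\ge4$ bounds it by $e^{-(\alpha-1)/2}\le e^{-1/(4\eps^2)}\le\delta/6$.

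We claim that $\Ex e^{s\xi}\le e^{9s^2\eps^2}$ for all real $s$. In case (1) this is Hoeffding's lemma. In case (2) let $Y=\log l-\log l'$, where $l'$ is an independent copy of $l$. Since $\xi$ is an $e$-Lipschitz function of $\log l$, symmetrization gives $\Ex e^{s\xi}\le\Ex\cosh(rY)$ with $r=e|s|$. For $r\ge1$ we have $\Ex\cosh(rY)=\Ex l^r\,\Ex l^{-r}\le e^{r^2\eps^2}$. For $r<1$ we have $\Ex\cosh(rY)\le1+r^2(\Ex\cosh Y-1)\le e^{1.2r^2\eps^2}$. As $1.2e^2<9$, the claim follows.

If $Qu(x)=0$, the last bound is trivial. Otherwise, the distribution with density $u/Qu(x)$ has relative entropy $k=\Ent_Qu(x)/Qu(x)$ from $Q(x)$. By the entropy inequality, the mean of $\xi$ under it is at most $\inf_{s>0}(k/s+9s\eps^2)=6\eps\sqrt k$ in absolute value. Multiply by $Qu(x)$.
\end{proof}

\begin{lemma}\label{lem:dp}
In the setting of Lemma~\ref{lem:lin}, let $\nu'$ be a distribution, $Q'$ a Markov operator, and $\mu=\nu'QQ'$. Let $\theta\le1/3$. Suppose $|\nu'(\Xi_zQ'g)|\le\theta\mu(g)+\delta/15$ for all $z$ and all $g:\X\to[0,1]$ with $\mu(g)\ge\delta/5$. Then $\mu_z=\nu'M_zQ'$ is $(3\theta,\delta)$-DP.
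\end{lemma}
\begin{proof}
Apply the hypothesis to $g=(\one_E+\delta/4)/(1+\delta/4)$. Since $\Xi_z1=0$, we get $|\nu'(\Xi_zQ'\one_E)|\le\theta\mu(E)+\delta/6$. Hence $|\mu_z(E)-\mu(E)|\le\theta\mu(E)+\delta/3$, and
\[
\mu_z(E)\le\tfrac{1+\theta}{1-\theta}\big(\mu_{z'}(E)+\delta/3\big)+\delta/3\le e^{3\theta}\mu_{z'}(E)+\delta .\qedhere
\]
\end{proof}

Finally, fix a symmetric measure on $\X^2$. For $q\ge0$ let $q^\top(x,y)=q(y,x)$ and define the \emph{asymmetry} $\As(q)=\|\sqrt q-\sqrt{q^\top}\|_2^2$. If $\phi^\top=-\phi$, then $\int q\phi=\frac12\int(\sqrt q-\sqrt{q^\top})(\sqrt q+\sqrt{q^\top})\phi$. Cauchy--Schwarz therefore gives
\begin{equation}\label{eq:cs}
\Big(\int q\phi\Big)^2\le\As(q)\int q\phi^2 .
\end{equation}

\section{Proofs for Section~\ref{sec:op}}

We first locate the numerical range of $K$ on the complex space $L^\alpha(\pi)$. For $\kappa=0$ this is a variant of the sector estimate in \cite{lp}.

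\begin{lemma}\label{lem:nr}
Let $K$ be $\kappa$-reversible for $\pi$, and let $\alpha\ge2$, $\chi=e^\kappa-1$ and $r_0=1+\chi/\alpha$. Then $K$ has norm at most $r_0$ on $L^\alpha(\pi)$. If $\|f\|_\alpha=1$ and $\zeta=\int\bar f|f|^{\alpha-2}Kf\,d\pi$, then $|\zeta|\le r_0$ and
\[
(\Im\zeta)^2\le\big(16\alpha(r_0-|\zeta|)+4\chi\big)\,(r_0-|\Re\zeta|).
\]
\end{lemma}
\begin{proof}
Let $l(x,\cdot)=dK(x)/dK^0(x)$ and $\alpha'=\alpha/(\alpha-1)\le2$. Jensen's inequality under $K(x)$ gives $\int l^{\alpha'}dK^0(x)\le(1+\chi)^{\alpha'-1}\le1+(\alpha'-1)\chi$. By H\"older's inequality $|Kf|^\alpha\le(1+\chi)K^0|f|^\alpha$, which gives the norm bound.

Now integrate against the symmetric measure $\pi(dx)K^0(x,dy)$. Put
\[
U_0=|f(x)|^\alpha,\qquad U=l^{\alpha'}U_0,\qquad V=U_0^\top,\qquad q=U^{1/\alpha'}V^{1/\alpha}.
\]
Then $\zeta=\int qe^{i\phi}$ with $\phi=\arg f(y)-\arg f(x)$. The AM--GM inequality gives the refined Young inequality \cite{km}
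\[
q\le(1-\tfrac2\alpha)U+\tfrac2\alpha\sqrt{UV}=\tfrac1{\alpha'}U+\tfrac1\alpha V-\tfrac1\alpha(\sqrt U-\sqrt V)^2 .
\]
Integrating, we get $|\zeta|\le\int q\le r_0-\frac1\alpha\|\sqrt U-\sqrt V\|_2^2$. Also $\|\sqrt U-\sqrt{U_0}\|_2^2\le\chi$, because $|l^{\alpha'/2}-1|\le|l-1|$. Since $q$ lies between $U$ and $V$,
\[
\sqrt{\As(q)}\le\|\sqrt q-\sqrt V\|_2+\|\sqrt{U_0}-\sqrt q\|_2\le2\|\sqrt U-\sqrt V\|_2+\sqrt\chi .
\]
Thus $\As(q)\le8\alpha(r_0-|\zeta|)+2\chi$. To finish, apply \eqref{eq:cs} to $\sin\phi$ and note that $\int q\sin^2\phi\le2\int q(1-|\cos\phi|)\le2(r_0-|\Re\zeta|)$.
\end{proof}

The next lemma is a local form of the classical sampling formula for band-limited functions.

\begin{lemma}\label{lem:samp}
Let $m\in\mathbb Z+\frac12$ and $1\le n\le m/2$. If $R$ is entire and $|R(\tau)|\le A$ for $|\Re\tau|\le m$, $|\Im\tau|\le m/2$, then
\[
|R(0)|\le\sqrt{n/m}\,\Big(\sum_{|j|<m}|R(j)|^2\Big)^{1/2}+CAe^{-3n/4}.
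\]
\end{lemma}
\begin{proof}
Let $\omega=2n/m\le1$ and $G(\tau)=R(\tau)e^{-n\tau^2/m^2}$. Integrate $G(\tau)\frac{\sin((\pi-\omega)\tau)}{\tau\sin\pi\tau}$ around the rectangle. On the vertical sides the ratio of sines is at most $1$ in modulus and $|G|\le Ae^{-3n/4}$. On the horizontal sides the ratio is at most $Ce^{-n}$ and $|G|\le Ae^{n/4}$. So the integral is at most $CAe^{-3n/4}$. The residues sum to $G(0)-\sum_{|j|<m}s_jG(j)$, where $s_j=\frac{\sin\omega j}{\pi j}$ and $s_0=\omega/\pi$. Parseval's identity gives $\sum_{j\in\mathbb Z}s_j^2=\omega/\pi\le n/m$. Apply Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:op}]
Fix $z$ and $g:\X\to[0,1]$ with $p=\nu(K^{2t+1}g)\ge\delta/5$. For integers $|j|\le t/4$ let
\[
R(j)=\nu(K^{t+2j}\,\Xi_z\,K^{t-2j}g).
\]
By Lemma~\ref{lem:dp} it suffices to bound $R(0)$. The constant in the hypothesis $t\ge CN$ is chosen last.

\emph{The entropy budget.}
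Let $\nu_k=\nu K^k$ and $u_k=K^{2t+1-k}g$. Lemma~\ref{lem:lin} and Cauchy--Schwarz give
\[
\nu_k(\Xi_zu_{k+1})^2\le36\eps^2p\,\big[\nu_{k+1}(u_{k+1}\log u_{k+1})-\nu_k(u_k\log u_k)\big].
\]
Sum over $0\le k\le2t$. Since $g\log g\le0$ and $\nu(u_0\log u_0)\ge p\log p$, we obtain
\begin{equation}\label{eq:l2}
\sum_jR(j)^2\le36\eps^2p^2\log(1/p)\le C\eps^2p^2\Lambda .
\end{equation}

\emph{A contour around the spectrum.}
Work on $L^\alpha(\pi)$ with $\alpha=2N/\Lambda\ge2$, and put $s=\Lambda/t$. The number $\alpha s=2N/t$ is as small as we wish, and $\chi\le2\kappa\le\alpha s$. Hence $r_0\le1+s$. Suppose $\zeta$ is as in Lemma~\ref{lem:nr} and $|\zeta|\ge1-21s$. Then $r_0-|\Re\zeta|\le22s+2(\Im\zeta)^2$, so
\[
(\Im\zeta)^2\le356\,\alpha s\,\big(22s+2(\Im\zeta)^2\big).
\]
Once $356\alpha s\le1/4$, this gives $|\Im\zeta|\le126\sqrt\alpha\,s$. The $s$-neighborhood of the numerical range therefore lies in the star-shaped set
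\[
\Omega=\{|\zeta|\le1-20s\}\cup\{|\zeta|\le1+2s,\ |\Im\zeta|\le127\sqrt\alpha\,s\}.
\]
On the unbounded component of the complement of the closed numerical range, the resolvent exists and its norm is at most the inverse distance to that range \cite[Theorem 1.3.9]{pazy}. So $\partial\Omega$ surrounds the spectrum, and $\|(\zeta-K)^{-1}\|\le1/s\le t$ on it. Cauchy's formula gives
\[
R(j)=\frac1{(2\pi i)^2}\oint_{\partial\Omega}\oint_{\partial\Omega}\zeta_1^{t+2j}\zeta_2^{t-2j}\;\nu\big((\zeta_1-K)^{-1}\Xi_z(\zeta_2-K)^{-1}g\big)\,d\zeta_1d\zeta_2 .
\]
We have $\|d\nu/d\pi\|_{\alpha'}\le e^{F/\alpha}\le e^\Lambda$, $\|\Xi_z\|\le6$ and $t\le e^\Lambda$. So the factor $\nu(\cdots)$ is at most $6e^{3\Lambda}$ in modulus.

\emph{Removing high frequencies.}
The curve $\partial\Omega$ has length at most $C$. It consists of two arcs of the circle $|\zeta|=1-20s$ and two caps near $\pm1$. If either variable is on an arc, then $|\zeta_1^{t+2j}\zeta_2^{t-2j}|\le(1-20s)^{t/2}(1+2s)^{3t/2}\le e^{-7\Lambda}$. Let $\tilde R(j)$ be the part of the integral with both variables on caps. Then $|R(j)-\tilde R(j)|\le Ce^{-4\Lambda}$.

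On the caps, the principal logarithm of $\zeta^2$ has imaginary part at most $C\sqrt\alpha s$ in absolute value. Writing the powers as $\zeta_1^t\zeta_2^t\exp(j\log\zeta_1^2-j\log\zeta_2^2)$ extends $\tilde R$ to an entire function. For $|\Re\tau|,|\Im\tau|\le t/2$ it satisfies
\[
|\tilde R(\tau)|\le Ce^{3\Lambda}(1+2s)^{2t}e^{C\sqrt\alpha\,st}\le e^{C\sqrt{N\Lambda}} .
\]
Apply Lemma~\ref{lem:samp} to $\tilde R$ with $m=\lfloor t/4\rfloor+\frac12$ and $n=C'\sqrt{N\Lambda}$, where $C'$ makes the error term at most $e^{-4\Lambda}$. The requirement $n\le m/2$ holds because $\Lambda\le N$ and $t\ge CN$. With \eqref{eq:l2} we get
\[
|R(0)|\le C\eps p\,\Lambda^{3/4}N^{1/4}/\sqrt t+C\sqrt t\,e^{-4\Lambda}.
\]
The last term is at most $\delta/15$, so Lemma~\ref{lem:dp} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
The operator $K^0(x)=\cN(\gamma x,\eta^2\sigma^2I)$ is reversible for the law of $x_0$, so we may take $F=0$. An ordinary step $K(x)$ is a mixture of translates of $K^0(x)$ by vectors of norm at most $\eta B$. By convexity, $K$ is $\eps^2$-reversible. The step $M_z(x)$ is a translate of $K(x)$ by a vector of norm at most $\eta B$. By joint convexity it satisfies Definition~\ref{def:step}(2). Apply Theorem~\ref{thm:op}.
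\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sgdlower}]
Rescale so that $\eta=\sigma=1$ and $B=\eps$. Let $T=2t+1$, $\Theta=C_1\sqrt{t\log t}$ for a large constant $C_1$, and $w=2\Theta/\eps$. The hypothesis ensures that $t$ is large and $w\le t/2$. Consider
\[
Y_{k+1}=\gamma Y_k+\eps/2+\cN(0,1),\qquad Z_{k+1}=\gamma Z_k+s(Y_k)\,\clip_\Theta(Z_k)/w+\cN(0,1),
\]
where $s(y)=-1$ for $y<y_*$ and $s(y)=1$ otherwise. This is Algorithm~\ref{alg} for one example with loss $-\eps y/2-\frac{s(y)}w\int_0^x\clip_\Theta$ at the point $(y,x)$. The gradient of this loss exists off the line $y=y_*$ and has norm at most $\eps$. The record $z\in\{0,1\}$ has loss $-z\eps x$, so it adds $z\eps$ to $Z_{t+1}$.

Up to time $T$, the mean $\Ex Y_k$ increases by at least $c\eps$ per step. The martingale $\gamma^{-k}(Y_k-\Ex Y_k)$ has variance $O(t)$. So for a universal $L$, with probability at least $1/2$ we have $|Y_k-\Ex Y_k|<L\sqrt t$ for all $k\le T$. Call such paths good and set $y_*=\Ex Y_{t+1}+L\sqrt t$. On a good path, $s(Y_k)=-1$ for $k\le t+1$ and $s(Y_k)=1$ for $k\ge k_1=t+1+\lceil w\rceil$.

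Given any path of $Y$, the update of $Z$ is non-decreasing, so the record cannot decrease the probability of $\{Z_T>0\}$. It suffices to show a gain of $c\eps/\sqrt w$ on each good path.

Fix one, and let $Z'$ follow the recursion for $Z$ with the same noise but without $\clip_\Theta$. Then $Z'_T$ is a linear combination of $Z_0$ and the noises, with positive coefficients. Normalize the coefficient at step $t+1$ to be $1$. The coefficient at step $j$ is then at most $(1-\frac1w)^{t+1-j}$ for $j\le t+1$, and at most $C(1+\frac1{2w})^{t+1-j}$ for $j>t+1$. The normalized variance is at most $Cw+te^{-2t/w}\le Cw$, and the normalized mean is $z\eps$. So the record raises the probability of $\{Z'_T>0\}$ by at least $c\eps/\sqrt w$.

The processes $Z$ and $Z'$ agree up to and including the first time $\tau$ with $|Z'_\tau|>\Theta$. For $k\le k_1$, the Gaussian $Z'_k$ has mean $O(1)$ and variance $O(t)$. Thus, outside an event of probability $t^{-2}$, we have $\tau>k_1$ and all sums of consecutive noises are smaller than $\Theta$ in absolute value. After time $k_1$, both noiseless update maps are odd and send each $x\ge0$ to at least $x\wedge\Theta$. So outside that event neither process changes sign after $\tau$, and $Z_T$ and $Z'_T$ have the same sign. Since $\eps/\sqrt w\ge1/t$, the exceptional event is negligible. Finally, $\eps/\sqrt w=c\,\eps^{3/2}(t\log t)^{-1/4}$.
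\end{proof}

\section{Proofs for Section~\ref{sec:sg}}

The upper bound rests on the following inequality, which does not involve the private step.

\begin{lemma}\label{lem:heat}
Let $(P_s)$ be $\kappa$-reversible for $\pi$ and $\dR_2(\nu\|\pi)\le F$. Let $T=2t+h$, $g:\X\to[0,1]$, $p=\nu(P_Tg)>0$ and $\lambda=\log(1/p)$. With $\Sigma=2F+4\kappa T+8\lambda$,
\[
(\nu P_t)\big(\Sen_{P_h}P_tg\big)\le p\,\Big[\tfrac ht\,(2+\lambda)\big(1+3\sqrt\Sigma\big)\Big]^{1/2}.
\]
\end{lemma}
\begin{proof}
We first assume that $\X$ is finite, that $\nu,\pi,g$ are positive, and that the generator is $Lf(x)=\sum_yn(x,y)\nabla f(x,y)$, where $\nabla f(x,y)=f(y)-f(x)$. In place of $\kappa$-reversibility we assume that the rates are $n=l\,n^0>0$, where $\pi(x)n^0(x,y)$ is symmetric and
\begin{equation}\label{eq:rate}
\textstyle\sum_yn^0(x,y)(l(x,y)-1)^2\le\kappa\quad\text{for all }x .
\end{equation}
Dots denote derivatives in $r\in[0,T]$. Put $\nu_r=\nu P_r$ and $u_r=P_{T-r}g$. The process conditioned on $g$ has marginals and flows
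\[
\rho_r=\nu_ru_r/p,\qquad q_r(x,y)=\rho_r(x)\,n(x,y)\,v_r(x,y),\qquad\text{where } v_r(x,y)=u_r(y)/u_r(x).
\]
Differentiating gives $\dot\rho_r(f)=\sum q_r\nabla f$ for every $f$. Let $H(r)=\KL(\rho_r\|\nu_r)=\rho_r(\log u_r)+\lambda\in[0,\lambda]$, and let $\Phi(a|b)=a\log\frac ab-a+b\ge(\sqrt a-\sqrt b)^2$. Then $\dot H=\sum\rho(x)n(x,y)\Phi(v|1)\ge0$. Asymmetries are taken with respect to counting measure.

\emph{Step 1: the total asymmetry is at most $\Sigma$.}
Let $q^0(x,y)=\rho(x)n^0(x,y)$ and $I=\sum\Phi(q|q^0)$. Young's inequality $v\log l\le\Phi(v|1)+l-1$ and \eqref{eq:rate} give
\[
I=\dot H+\sum q^0\,(lv\log l-l+1)\le2\dot H+\kappa .
\]
By the symmetry of $\pi n^0$,
\[
\sum\Phi(q^\top|q^0)=I-\sum q\,\nabla\log(\rho/\pi)=I-\tfrac d{dr}\KL(\rho\|\pi).
\]
Therefore $\As(q_r)\le2\sum\Phi(q|q^0)+2\sum\Phi(q^\top|q^0)\le8\dot H+4\kappa-2\frac d{dr}\KL(\rho\|\pi)$. The entropy inequality gives $\KL(\rho_0\|\pi)=H(0)+\rho_0(\log\frac\nu\pi)\le2H(0)+F$. Hence
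\begin{equation}\label{eq:total}
\int_0^T\As(q_r)\,dr\le\Sigma .
\end{equation}

\emph{Step 2: the conditioned process changes slowly.}
Let $A_r=\dot\nu_r/\nu_r$ and $B_r=Lu_r/u_r=-\dot u_r/u_r$, so that $\dot\rho=\rho(A-B)$. Define
\[
W^-=\rho\big(A(A-B)\big)=\sum q\nabla A,\qquad W^+=\rho\big(B(B-A)\big)=-\sum q\nabla B .
\]
The cross term $\rho_r(A_rB_r)=\nu_r(L^2u_r)/p$ does not depend on $r$. The identities $\ddot\nu=(\nu A)L$ and $\ddot u=L(uB)$ give
\[
\rho(y)\dot A(y)=-\sum_xq(x,y)\nabla A(x,y),\qquad \rho(x)\dot B(x)=-\sum_yq(x,y)\nabla B(x,y).
\]
Differentiating $\rho(A^2)$ and $\rho(B^2)$, we find $\dot W^-=-\sum q(\nabla A)^2$ and $\dot W^+=\sum q(\nabla B)^2$. By \eqref{eq:cs}, $(W^\pm)^2\le\As(q)\,|\dot W^\pm|$. The AM--GM inequality now gives
\[
\tfrac d{dr}\big[r^2W^-\big]\le\As(q_r),\qquad \tfrac d{dr}\big[(T-r)^2W^+\big]\ge-\As(q_r).
\]
Integrate the first over $[0,r]$ and the second over $[r',T]$. By \eqref{eq:total}, $W^-(r)+W^+(r')\le4\Sigma/t^2$ whenever $t/2\le r\le r'\le T-t/2$. Since $W^-+W^+=\rho((A-B)^2)\ge0$, in this range we have
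\begin{equation}\label{eq:slow}
\rho_r\big((A_r-B_r)^2\big)\le4\Sigma/t^2,\qquad 0\le W^+(r')-W^+(r)\le4\Sigma/t^2 .
\end{equation}

\emph{Step 3: from an average over times to a fixed time.}
Let $f_r(x,y)=u_{r+h}(y)/u_r(x)$, and let $Q_r(x,y)=P_h(x,y)f_r(x,y)$ be the conditioned transition, so that $\rho_rQ_r=\rho_{r+h}$. Put
\[
k_r(x)=\KL(Q_r(x)\|P_h(x)),\qquad J(r)=\rho_r(\sqrt{k_r}).
\]
The left side of the lemma is $pJ(t)$. Write $\Delta H=H(r+h)-H(r)$ and $\Delta W=W^+(r+h)-W^+(r)$. Then $\rho_r(k_r)=\Delta H$, so $J^2\le\Delta H$.

Let $D=B_{r+h}(y)-B_r(x)=-\partial_r\log f_r$, and let $\Ex_x$ denote expectation over $y\sim Q_r(x)$. Since $L$ commutes with $P_h$, we have $\Ex_xD=0$. It follows that $\sum_x\rho_r(x)\Ex_xD^2=\Delta W$ and $\dot k_r(x)=-\Ex_x[D\log f_r]$.

For all $f>0$ we have $f\log^2f\le(2+[\log f]_+)\Phi(f|1)$. Indeed, for $f\le1$ the difference between the right and left sides has derivative $-\log^2f$ and vanishes at $1$. For $f\ge1$ it equals $(f+1)\log f-2(f-1)\ge0$. Since $f_r\le1/u_r(x)$, we get $\Ex_x\log^2f_r\le(2-\log u_r(x))k_r(x)$. Cauchy--Schwarz gives
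\[
\big|\partial_r\sqrt{k_r(x)}\big|\le\tfrac12\sqrt{(2-\log u_r(x))\,\Ex_xD^2}.
\]
The same bound holds for $\sqrt{k_r+\vartheta}$, uniformly in $\vartheta>0$. So $\sqrt{k_r}$ is Lipschitz, and the bound holds for almost every $r$ even if $k_r$ has zeros. Using $\rho_r(-\log u_r)\le\lambda$ and \eqref{eq:slow}, for almost every $r\in[t/2,3t/2]$ we obtain
\[
|\dot J|\le\tfrac{2\sqrt\Sigma}t\sqrt{\Delta H}+\tfrac12\sqrt{(2+\lambda)\Delta W}.
\]
Both $H$ and $W^+$ are non-decreasing, so over this interval $\int\Delta H\le h\lambda$ and $\int\Delta W\le4h\Sigma/t^2$. Therefore $\|J\|_2\le\sqrt{h\lambda}$ and $\|\dot J\|_2\le3\sqrt{h\Sigma(2+\lambda)}/t$. Averaging $J(t)^2=J(r)^2+2\int_r^tJ\dot J$ over the interval gives
\[
J(t)^2\le\tfrac1t\|J\|_2^2+\|J\|_2\|\dot J\|_2\le\tfrac ht(2+\lambda)(1+3\sqrt\Sigma).
\]

\emph{Step 4: general semigroups.}
Suppose that $g$ and $d\nu/d\pi$ are approximated in $L^2(\pi)$, and that each $P_s$ is approximated strongly by Markov operators that are uniformly bounded on $L^2(\pi)$. Both sides of the lemma then converge, because the nonlinear operations involved are continuous and act on uniformly bounded functions. We use three such approximations.

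First, Cauchy--Schwarz gives $\|P_s-P_s^0\|\le\sqrt{e^{\kappa s}-1}$ on $L^2(\pi)$, so $(P_s)$ is strongly continuous there. By Hille's formula \cite[Theorem 1.8.1]{pazy}, $\exp(sm(P_{1/m}-\mathrm{Id}))\to P_s$ strongly as $m\to\infty$. The rates $mP_{1/m}$ and $mP^0_{1/m}$ satisfy the integral form of \eqref{eq:rate} with constant $m(e^{\kappa/m}-1)\to\kappa$.

Second, fix $m$ and let $E_j$ be the conditional expectations under $\pi$ for increasing finite partitions that generate the $\sigma$-algebra. The operators $E_jP_{1/m}E_j$ and $E_jP^0_{1/m}E_j$ are chains on the cells of positive measure, and the second is reversible. By convexity and data processing, neither the constant in \eqref{eq:rate} nor $F$ increases. These operators are uniformly bounded and converge strongly, so their exponentials converge strongly too. We replace $g$ and $d\nu/d\pi$ by their images under $E_j$.

Third, on a finite space, add $\vartheta\pi(y)$ to both rates, replace $\nu$ by $(1-\vartheta)\nu+\vartheta\pi$ and $g$ by $(1-\vartheta)g+\vartheta$, and let $\vartheta\to0$. This gives positivity and preserves the hypotheses.
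\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sg}]
If $p\ge\delta/5$, then $\lambda\le3\Lambda$. Also $T\le3t$. Lemmas~\ref{lem:lin} and~\ref{lem:heat} give
\[
|(\nu P_t)(\Xi_zP_tg)|\le C\eps p\sqrt{h\Lambda/t}\,(F+\kappa t+\Lambda)^{1/4}.
\]
Apply Lemma~\ref{lem:dp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Rescale time so that $h=1$, and let $T=2t+1\le3t$. We may assume $\Lambda\ge16$. Put $s=\sqrt\Lambda/4$, $m^2=\max\{F,2\kappa t,s^2\}$ and $w=t/m$.

\emph{The clock.}
Let $dY_r=-\frac1t(Y_r-m_1)\,dr+\sqrt{2/t}\,dW_r$ with $Y_0\sim\cN(m_0,1)$. Choose $m_0,m_1$, an event $S$ and a function $y$ by the first case that applies.
\begin{enumerate}
\item[(i)] If $m^2=F$: $m_0=-m$, $m_1=0$, $S$ is the sure event, and $y(r)=-me^{-r/t}$.
\item[(ii)] If $m^2=2\kappa t$: $m_0=0$, $m_1=m$, $S$ is the sure event, and $y(r)=m(1-e^{-r/t})$.
\item[(iii)] If $m=s$: $m_0=m_1=0$, $S=\{m\le Y_T\le m+1\}$, and $y(r)=me^{-(T-r)/t}$.
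\end{enumerate}
In every case $y'\ge e^{-3}/w$ on $[0,T]$. In (i) and (ii), $Y-y$ is a stationary Ornstein--Uhlenbeck process observed for at most three correlation times. In (iii), conditionally on $S$, it is within $1$ of a time-reversed Ornstein--Uhlenbeck process started at zero. So for a universal $L$, the event $\sup_{r\le T}|Y_r-y(r)|<L$ has probability at least $1/2$ given $S$. Call such paths good.

\emph{The register.}
Let $Z$ be an independent stationary Ornstein--Uhlenbeck process with variance $1$ and correlation time $w$, which runs only while $Y_r<y(t+1)+L$ and is frozen otherwise. On a good path it runs throughout $[0,t+1]$, and for at most $2Le^3w$ units of time afterwards.

The pair $(Y,Z)$ is a Markov process with continuous paths. When $m_1=0$ it is reversible for $\pi=\cN(0,I_2)$. Indeed, the stationary $Y$ is reversible, and given $Y$ the covariance of the Gaussian process $Z$ depends only on the running time between two instants. In (ii), Girsanov's theorem and data processing bound $\dR_2$ from this reversible process by $m^2/(2t)=\kappa$ per unit time. In every case $\dR_2(\nu\|\pi)=m_0^2\le F$.

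\emph{The private step.}
One can sample $P_1$ by drawing the path of $Y$, computing the running time $\tau$, and updating $Z\leftarrow e^{-\tau/w}Z+\sqrt{1-e^{-2\tau/w}}\,G$ with $G\sim\cN(0,1)$. For $z=\pm1$, let $M_z$ do the same with the density of $G$ multiplied by $1+\frac{z\eps}2\operatorname{sign}G$. This satisfies Definition~\ref{def:step}(1).

Let $E=S\cap\{Z_T>s\}$, and let $p$ be its probability under the unperturbed process. Given the path of $Y$, the variables $G$ and $Z_T$ are standard and jointly Gaussian with correlation $\varrho\ge0$. On good paths $\varrho\ge c(1\wedge w^{-1/2})$. When $Z_T>s$,
\[
\Ex[\operatorname{sign}G\mid Y,Z_T]=\mathsf P\Big[|\cN(0,1)|\le\varrho Z_T/\sqrt{1-\varrho^2}\Big]\ge c\,(1\wedge\varrho s).
\]
Since $Z_T$ is independent of $Y$, it follows that $\mu_{\pm1}(E)=p(1\pm\theta)$ with
\[
\theta\ge c\eps\,(1\wedge s/\sqrt w)\ge c\eps\min\big\{1,\sqrt{\Lambda/t}\,(F+\kappa t+\Lambda)^{1/4}\big\}.
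\]
Moreover $p\ge ce^{-(s+1)^2}\ge c\delta^{1/4}$ and $\theta\ge c\eps/\sqrt t$. By the assumption on $\delta$, we conclude that $\mu_1(E)-e^\theta\mu_{-1}(E)\ge p\theta>\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The Langevin semigroup is reversible for $\pi$. Wang's Harnack inequality \cite{wang}, in the form given in \cite{ac}, states that $\nabla^2V\succeq-\beta I$ implies
\[
\dR_\alpha(P_h(x)\|P_h(x'))\le\frac{\alpha\beta\|x-x'\|^2}{2(1-e^{-2\beta h})}.
\]
Take $h=1/\beta$ and $M_z(x)=P_h(x+v_z(x))$. This step satisfies Definition~\ref{def:step}(2) with $\eps^2=\frac54\beta\Delta^2$. The output has law $\nu P_aM_zP_{b-h}$, and $a\wedge(b-h)\ge t/2\ge h$. Apply Theorem~\ref{thm:sg} with $\kappa=0$.
\end{proof}

\end{document}
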